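# Minimax-rate estimation of a risk measure requiring two-stage simulation optimization over finitely many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the fraction of finitely many scenarios in which the best of finitely many simulated decisions exceeds a threshold. Wang, Xu, Hu and Chen proved that their OCBA-2S procedure is strongly consistent for this problem. We give a new sequential procedure and determine the best attainable accuracy. If the outputs have finite means and no optimal value equals the threshold, the new estimate is almost surely exact from some budget on. If the outputs are also sub-Gaussian with known scale, its mean squared error is bounded at every budget by the value of an explicit convex allocation program. A lower bound shows that this is the minimax error for every list of scenario distances to the threshold, up to absolute constant factors in the error and the budget. When the gaps of individual decisions are prescribed too, the bounds match up to a further budget factor logarithmic in the number of decisions. Without knowledge of the gaps, that factor is in general unavoidable.

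*Keywords:* Simulation; Two-stage simulation optimization; Risk measure; Computing budget allocation; Minimax rate

## 1. Introduction

Many systems are reconfigured after their operating conditions become known. A hospital, for example, can reassign beds once it has observed the mix of arriving patients. The risk of such a system depends on its best achievable performance in each scenario, so estimating the risk involves one simulation optimization problem per scenario.

Wang, Xu, Hu, & Chen (2023) considered the fraction $P^*$ of $n$ scenarios whose optimal performance exceeds a threshold. Their OCBA-2S procedure extends the sequential rule of Broadie, Du, & Moallemi (2011), and their main result (Theorem 4.6) is that its estimate converges almost surely. That result does not say how accurate the estimate is at a given budget, or how accurate any estimate could be.

Quantitative results exist for related problems. With one decision per scenario, the thresholding bandit literature bounds the probability or the expected number of misclassified scenarios (Locatelli, Gutzeit, & Carpentier, 2016; Tao, Blanco, Peng, & Zhou, 2019; Ouhamma, Degenne, Gaillard, & Perchet, 2021). With one scenario, the task is to test whether some decision exceeds the threshold (Kaufmann, Koolen, & Garivier, 2018; Degenne, 2023; Jourdan, Delahaye-Duriez, & Réda, 2026). These works concern classification, whereas a count can be estimated well long before its items can be classified.

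The closest estimation results concern an infinite population with no inner optimization. Giles & Haji-Ali (2019) reach root mean squared error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ under moment conditions and a bounded density near the threshold; see also Haji-Ali, Spence, & Teckentrup (2022). Lee & Valiant (2021) find the optimal cost of estimating the fraction of positively biased coins when all coins obey one known gap. Their bound also captures the saving when that fraction is small, which we do not study.

Our main contribution is Theorem 4.7. It keeps the finite model of Wang et al. and allows arbitrary, unequal, unknown gaps. For a new procedure, it strengthens strong consistency in three ways.

- Finite means suffice for consistency, provided no optimal value equals the threshold.
- Under a known sub-Gaussian bound, an explicit error bound holds at every budget. It covers budgets too small to visit every scenario, budgets at which the error decays exponentially, and the whole transition between them.
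- Given the distance of each scenario to the threshold, the bound is minimax up to absolute constants in the error and the budget. No logarithm of the budget, the number of scenarios or the number of decisions is lost.

Several ingredients come from earlier work. The inner test builds on median elimination and sequential halving (Even-Dar, Mannor, & Mansour, 2006; Karnin, Koren, & Somekh, 2013). An index that adds evidence to the logarithm of the sample size appears in Tao et al. (2019). Removing bias by random truncation is due to McLeish (2011) and Rhee & Glynn (2015). The lower bound uses the method of two fuzzy hypotheses (Tsybakov, 2009), with information split across scenarios in the spirit of Lee & Valiant (2021).

Section 2 defines the problem and the allocation program. Section 3 gives the procedure, and Section 4 analyzes it. Section 5 contains examples and a comparison with OCBA-2S. Section 6 concludes.

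## 2. Problem formulation

Scenario $\omega_i$, $i=1,\dots,n$, has decisions $x_{ij}$, $j=1,\dots,k_i$. Simulating $x_{ij}$ gives i.i.d. outputs with finite mean $Y(x_{ij};\omega_i)$, independently across pairs $(i,j)$. With $Y^*(\omega_i)=\max_jY(x_{ij};\omega_i)$ and a threshold $\alpha_0$, set
$$f_i=\mathbb I\{Y^*(\omega_i)>\alpha_0\},\qquad n^*=\sum_i f_i,\qquad P^*=n^*/n .$$
A procedure with budget $T$ takes at most $T$ outputs. It may be adaptive and randomized.

**Assumption 1.** $Y^*(\omega_i)\ne\alpha_0$ for every $i$.

**Assumption 2.** There are known $\sigma_i>0$ such that each output $Y$ in scenario $i$ satisfies $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2\sigma_i^2/2}$ for all real $\theta$.

The consistency of OCBA-2S also needs Assumption 1. If $n=k_1=1$ and the output is normal with mean $\alpha_0$, its estimate indicates whether a centered random walk is positive, and does not converge.

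We subtract $\alpha_0$ from the outputs of scenario $i$ and divide by $\sigma_i$. Let $\mu_{ij}$ be the resulting means and $\mu_i^*=\max_j\mu_{ij}$. Define the *gaps* and two measures of difficulty by
$$\Delta_{ij}=\min\{1,\ |\mu_i^*|+\mu_i^*-\mu_{ij}\},\qquad \Delta_i=\min_j\Delta_{ij},$$
$$H_i=\sum_j\Delta_{ij}^{-2},\qquad \bar H_i=\min\{k_i\Delta_i^{-2},\ \lceil\log_2 2k_i\rceil H_i\}. \tag{1}$$
Thus $\Delta_i=\min\{1,|\mu_i^*|\}$ and $k_i\le H_i\le\bar H_i$.

Let $v(y)=1/y$ for $0<y\le1$ and $v(y)=e^{1-y}$ for $y\ge1$. For a positive vector $H$ and real $T>0$, put $h_i=\min\{H_i,T\}$ and
$$V_H(T)=\min\Big\{\sum_{i=1}^n v(m_i/h_i):\ m_i>0,\ \sum_{i=1}^n m_i=T\Big\}. \tag{2}$$
We will show that $V_H(T)/n^2$ describes the optimal mean squared error. Writing $m_i=w_iT$ turns the argument of $v$ into $w_i\max\{1,T/H_i\}$. Hence $V_H(T)$ is a nonincreasing function of the ratios $T/H_i$, and it equals $n^2$ when all of them are at most one.

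To solve (2), define for $h,\lambda,z>0$
$$\kappa(h,\lambda)=\begin{cases}\lambda\sqrt h,&\lambda^2\le h,\\ h\,(1+\log(\lambda^2/h)),&\lambda^2> h,\end{cases}\qquad \psi(z)=\min\{\sqrt z,z\}.$$
In $\lambda$, the function $\kappa$ increases continuously from $0$ to $\infty$. Also
$$\lambda^2\psi(h/\lambda^2)\le\kappa(h,\lambda)\le2\lambda\sqrt h. \tag{3}$$

**Lemma 2.1.** *Let $h_i=\min\{H_i,T\}$.*

1. *If $\sum_i\kappa(h_i,\lambda)=T$, then $V_H(T)=\sum_i\psi(h_i/\lambda^2)\le T/\lambda^2$.*
2. *If $\sum_i\kappa(h_i,\lambda)=2T$, then $V_H(T)\ge T/\lambda^2$.*
3. *$V_H(T)\ge(\sum_ie^{-T/(2h_i)})^2$.*

**Proof.** The convex function $m\mapsto v(m/h)+m/\lambda^2$ is minimized at $m=\kappa(h,\lambda)$, where $v(m/h)=\psi(h/\lambda^2)$. Together with (3), this proves part 1. In part 2, it shows that every feasible allocation has $\sum_iv(m_i/h_i)+T/\lambda^2\ge2T/\lambda^2$. For part 3, $yv(y)$ is nonincreasing, so $v(m_i/h_i)\ge(T/m_i)e^{-T/h_i}$. Now apply the Cauchy–Schwarz inequality. ∎

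## 3. A debiased index procedure for two-stage simulation optimization

The procedure, which we call DIA-2S (debiased index allocation), has two parts. The first tests one scenario, whose subscript we omit. It returns a label $b$ and an integer $W$ measuring the evidence for that label. Write $y^-=\max\{-y,0\}$. Ties are broken by a fixed order.

**Algorithm 1 (test with allowance $m$).**

**INITIALIZE:** If $m<10k$, return $(b,W)=(0,0)$. Otherwise make all $k$ decisions active, let $Q=\lceil\log_2k\rceil$, and set
$$a_p=\lceil k/2^p\rceil,\qquad t_p=\Big\lfloor\frac m{10k}\Big(\big(\tfrac32\big)^p+\frac{2^p}{Q+1}\Big)\Big\rfloor .$$

**LOOP:** For phases $p=0,\dots,Q$:

1. Take $t_p$ fresh outputs from each of the $a_p$ active decisions and compute their sample means.
2. If $p<Q$, keep the $a_{p+1}$ decisions with the largest sample means, and let $y_p$ be the smallest sample mean kept. If $p=Q$, let $y_Q$ be the sample mean of the one remaining decision.

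**OUTPUT:** $b=\mathbb I\{y_Q>0\}$ and $W=\max\{0,\lfloor\frac14\log(1/\pi)\rfloor\}$, where
$$\pi=e^{-t_Qy_Q^2/2}\ \text{ if } b=1,\qquad \pi=\sum_{p=0}^Qe^{-t_p(y_p^-)^2/2}\ \text{ if } b=0 .$$

Since $a_p\le2k/2^p$, the test uses at most $(m/5)(4+1)=m$ outputs.

The second part allocates tests to scenarios. *Test $s$* of scenario $i$, for $s=0,1,\dots$, is an independent run of Algorithm 1 with allowance $4^s$. Its result is $(b_{is},W_{is})$ and its *index* is $I_{is}=s+W_{is}$. We regard all results as defined in advance, although only some are computed.

The procedure works in epochs $L=0,1,\dots$, and epoch $L$ may use tests $0,\dots,L$. Fix $L$, and let $B=4^L$ and $I_i^{\max}=\max_{s\le L}I_{is}$. Define the label of scenario $i$ at the integer *level* $l$ as follows:

- $D_i(l)=0$ for $l<0$;
- $D_i(l)$ is the label of the first test with index at least $l$, for $0\le l\le I_i^{\max}$;
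- $D_i(l)=D_i(I_i^{\max})$ for larger $l$, including $l=\infty$.

Taking every scenario to the same level would let their biases add up. We therefore give the scenarios independent offsets $G_i$, independent of the outputs, with $\mathbb P(G_i\ge q)=2^{-q}$ for $q=0,1,\dots$. For integers $r$, put
$$X_i(r)=D_i(r)+\sum_{q=1}^{G_i}2^q\big(D_i(r+q)-D_i(r+q-1)\big), \tag{4}$$
and let $X_i(\infty)=D_i(\infty)$.

**Algorithm 2 (DIA-2S).**

**INITIALIZE:** Draw $G_1,\dots,G_n$ once.

**LOOP:** For epochs $L=0,1,\dots$:

1. Set the charge to zero. Set $s_i=0$ and $\rho_i=-1$ for all $i$.
2. If $s_i>L$ for all $i$, set $R=\infty$ and go to step 5. Otherwise choose $i$ minimizing $\rho_i-G_i$ among those with $s_i\le L$.
3. If adding $4^{s_i}$ would take the charge above $64\cdot4^L$, set $R=\rho_i-G_i$ and go to step 5.
4. Add $4^{s_i}$ to the charge. Run test $s_i$ of scenario $i$, or read its result if an earlier epoch ran it. Set $\rho_i\leftarrow\max\{\rho_i,I_{is_i}\}$ and $s_i\leftarrow s_i+1$. Return to step 2.
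5. Record $n^{-1}\sum_iX_i(R)$, projected onto $[0,1]$.

**OUTPUT:** At budget $T$, the estimate $\hat P_T$ is the record of the last epoch $L$ with $86\cdot4^L\le T$. If $T<86$, it is $0$.

Epochs $0,\dots,L$ use fewer than $86\cdot4^L$ outputs, so the budget is respected. At step 5, each scenario has either finished its tests or reached $\rho_i\ge R+G_i$. Hence $X_i(R)$ can be computed.

We will need the cost of reaching a level. For $l\ge0$, let $N_i(l)$ be the total allowance of tests $0,\dots,\tau$. Here $\tau\le L$ is the first test with index at least $l$, and $\tau=L$ if there is none. Put $N_i(l)=0$ for $l<0$. Since $I_{is}\ge s$,
$$N_i(l)\le2\min\{4^l,B\}. \tag{5}$$
Let $K(r)=\sum_iN_i(r+G_i)$. The minimum in step 2 never decreases within an epoch. So when $R<\infty$, every test charged in step 4, and the test refused in step 3, was chosen while $\rho_i<R+1+G_i$. All these tests are counted in $K(R+1)$. Therefore
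$$R=r<\infty\quad\Longrightarrow\quad K(r+1)>64B. \tag{6}$$

## 4. Analysis of the algorithm

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Lemmas 4.1–4.5 use Assumptions 1 and 2. We omit the subscript $i$ when treating one scenario.

The first two lemmas show that a wrong label rarely carries much evidence, and that a large allowance produces strong evidence for the right label.

**Lemma 4.1.** *For every allowance and every integer $w\ge0$, $\ \mathbb P(b\ne f,\ W\ge w)\le2e^{-4w}$.*

**Proof.** We may assume $w\ge1$. Then $W\ge w$ means $\pi\le\delta:=e^{-4w}$.

If $f=0$, the event requires $y_Q\ge\sqrt{8w/t_Q}$. This is a fresh sample mean from a decision with negative mean, so the probability is at most $\delta$.

If $f=1$, fix a decision $j^*$ with positive mean. By the same argument, the probability that $j^*$ reaches phase $Q$, $b=0$ and $\pi\le\delta$ is at most $\delta$.

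It remains to treat the elimination of $j^*$. When $j^*$ is active in phase $p<Q$, let $y_p'$ be the $a_{p+1}$-th largest sample mean of the other active decisions, and put $q_p=\exp(-t_p((y_p')^-)^2/2)$. Since $y_p'\le y_p$, we have $q_p\le e^{-t_p(y_p^-)^2/2}$. Thus, if $b=0$, $\pi\le\delta$ and $j^*$ is eliminated in phase $p$, then the event
$$E_p=\{j^*\text{ is active in phase }p,\ \ q_0+\dots+q_p\le\delta\}$$
occurs.

Condition on the earlier phases and on the phase-$p$ outputs of the other decisions. These determine $E_p$ and $q_p$. Elimination requires the sample mean of $j^*$ to be at most $y'_p$, which has conditional probability at most $q_p$. The total probability of this case is therefore at most $\mathbb E\sum_pq_p\mathbb I_{E_p}\le\delta$. ∎

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, with $U=C_0\bar H$, every allowance $m$ satisfies*
$$\mathbb P\big(b\ne f\ \text{ or }\ W<\lfloor m/U\rfloor\big)\le Ce^{-4m/U}.$$

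**Proof.** Put $\chi=m/\bar H$ and suppose first that $\chi\ge2560$, so that $m\ge10k$. Order the gaps as $g=\Delta_{(1)}\le\dots\le\Delta_{(k)}$, and let $\gamma_p=\Delta_{(\lceil a_p/4\rceil)}$. Fewer than $a_p/4$ decisions have a gap below $\gamma_p$.

The function $F(y)=\Delta_{(\lceil y\rceil)}^{-2}$ is nonincreasing on $(0,k]$, has integral $H$, and satisfies $F(k2^{-p-2})=\gamma_p^{-2}$. Integrating over the disjoint intervals $(k2^{-p-3},k2^{-p-2}]$ gives $\sum_pk2^{-p}\gamma_p^{-2}\le8H$. Also $\gamma_p\ge g$ and
$$1/t_p\le(20k/m)\min\{(2/3)^p,\ (Q+1)2^{-p}\}.$$
It follows that
$$\sum_p\frac1{t_p\gamma_p^2}\le\frac{\min\{60kg^{-2},\ 160(Q+1)H\}}m\le\frac{160}\chi . \tag{7}$$
Since $e^{-y'}\le(y/y')e^{-y}$ for $y'\ge y\ge1$, (7) implies
$$\sum_pe^{-t_p\gamma_p^2/16}\le e^{-\chi/2560}. \tag{8}$$
The bounds below for a single phase are conditional on the earlier phases.

*Case $f=0$.* Here $\mu_j\le-\Delta_j$ for all $j$. If $y_p>-\gamma_p/2$, at least $a_p/2$ sample means exceed $-\gamma_p/2$. At least $a_p/4$ of them belong to decisions with $\mu_j\le-\gamma_p$. By Markov's inequality, this has probability at most $4e^{-t_p\gamma_p^2/8}$. By (8), outside an event of probability $4e^{-\chi/2560}$ it happens in no phase. Then $b=0$ and, again by (8), $\pi\le e^{-\chi/2560}$.

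*Case $f=1$.* Let $p_0$ be the first phase with $\gamma_p\le2g$. It exists because $\gamma_Q=g$.

If $p<p_0$, then $g<1/2$, so $\mu^*=g$. Every decision with gap at least $\gamma_p$ then has $\mu^*-\mu_j\ge\gamma_p/2$. A fixed best decision is eliminated only if at least $a_p/4$ such decisions match or exceed its sample mean. This has probability at most $4e^{-t_p\gamma_p^2/16}$. By (8), that decision reaches phase $p_0$ except with probability $4e^{-\chi/2560}$.

For $p_0\le p<Q$, put $\epsilon_p=(g/20)(0.9)^{p-p_0}$, so that $\sum_p\epsilon_p\le g/2$. Suppose the best active true mean falls by more than $\epsilon_p$ in phase $p$. Then at least $a_p/2$ decisions that are worse by $\epsilon_p$ match or exceed the sample mean of the best active decision. This has probability at most $2e^{-t_p\epsilon_p^2/4}$.

We have $t_p\ge\frac12(3/2)^{p-p_0}t_{p_0}$, and $t_{p_0}g^2\ge\chi/640$ by (7). Hence $t_p\epsilon_p^2\ge c\chi(1.2)^{p-p_0}$, and these probabilities sum to at most $Ce^{-c\chi}$.

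Outside the exceptional events, the last decision has mean at least $\mu^*-g/2\ge g/2$. Then $y_Q\ge g/4$ except with probability $e^{-t_Qg^2/32}$. In that case $b=1$ and $\pi\le e^{-t_Qg^2/32}$. By (7), $t_Qg^2\ge\chi/160$.

In both cases, there is an absolute $c_1\le1/2560$ with $\mathbb P(b\ne f\text{ or }\pi>e^{-c_1\chi})\le Ce^{-c_1\chi}$. Taking $C_0=4/c_1$ proves the lemma for $m\ge U$. For $m<U$, it holds with $C\ge e^4$. ∎

In the next three lemmas we fix an epoch $L$ and write $U_i=C_0\bar H_i$ and $h_i=\min\{U_i,B\}$. Define
$$\Lambda=1+\max\{I_s:\ s\le L,\ b_s\ne f\},\qquad\max\emptyset=-1 .$$
Every test with index at least $\Lambda$ is correct. Therefore
$$D(l)=D(\infty)\ \text{ for } l\ge\Lambda,\qquad\text{and}\qquad D(\infty)=f\ \text{ if }\Lambda\le I^{\max}. \tag{9}$$

**Lemma 4.3.** *For every integer $l$, $\ \mathbb P(\Lambda\ge l)\le Ch^216^{-l}$. Moreover, $\mathbb P(D(\infty)\ne f)\le Ce^{-B/h}$.*

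**Proof.** The first claim is trivial for $l\le0$. For $l\ge1$, the event requires $b_s\ne f$ and $W_s\ge l-1-s$ for some $s\le L$. For a given $s$, this has probability at most $C32^{s-l}$ by Lemma 4.1, and at most $C\exp(-4\cdot4^s/U)$ by Lemma 4.2. Taking the geometric mean with weights $4/5$ and $1/5$ gives
$$\mathbb P(\Lambda\ge l)\le C16^{-l}\sum_{s\le L}16^s\exp\big(-\tfrac45\,4^s/U\big)\le C16^{-l}\min\{B^2,U^2\}.$$

The second claim is trivial if $U\ge B$. Otherwise let $w=\lfloor B/U\rfloor$. By (9), the probability is at most
$$\mathbb P(W_L<w)+\mathbb P(\Lambda>L+w)\le Ce^{-4B/U}+C16^{-w}\le Ce^{-B/h}.\qquad∎$$

**Lemma 4.4.** *For an integer $r$, let $Z=X(r)-D(\infty)$ and $z=h/4^r$. Then*
$$\mathbb EZ=0,\qquad\mathbb EZ^2\le C\psi(z),\qquad\mathbb EZ^4\le Cz\psi(z).$$

**Proof.** Given the outputs, only finitely many differences in (4) are nonzero. The expectation over $G$ telescopes to $D(\infty)$, so $\mathbb EZ=0$.

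By (9), $Z=0$ if $\Lambda\le r$. Otherwise $|Z|\le2^{1+\min\{G,\Lambda-r\}}$. For $p\in\{2,4\}$, this gives
$$|Z|^p\le2^p\sum_{q\ge1}2^{pq}\,\mathbb I\{G\ge q-1,\ \Lambda\ge r+q\}.$$
By independence and Lemma 4.3,
$$\mathbb E|Z|^p\le C\sum_{q\ge1}2^{(p-1)q}\min\{1,z^216^{-q}\}.$$
The sum is at most $Cz^2$ if $z\le1$. If $z>1$, splitting it at $2^q=\sqrt z$ bounds it by $Cz^{(p-1)/2}$. ∎

The stopping level $R$ depends on the data, so Lemma 4.4 cannot be applied at $r=R$. The next lemma, combined with (6), shows that $R$ is rarely far below the level suggested by program (2).

**Lemma 4.5.** *There is an absolute $\epsilon_0\in(0,1/3]$ with the following property. If $\sum_i\kappa(h_i,\lambda)\le\epsilon_0B$ and $r^*=\lfloor\log_2\lambda\rfloor$, then*
$$\mathbb P\big(K(r^*-d)>64B\big)\le e^{-4d},\qquad d=0,1,\dots$$

**Proof.** *Step 1: a pathwise cost bound.* For one scenario, let $u=\log_4h$. Let $\xi$ be the largest value of $4^s/U$ among tests $s\le L$ with $W_s<\lfloor4^s/U\rfloor$, and let $\xi=0$ if there is none. Only tests with $4^s\ge U$ can qualify, so Lemma 4.2 gives
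$$\mathbb Ee^\xi\le1+C\sum_{s:\,4^s\ge U}e^{-3\cdot4^s/U}\le C.$$
We claim that
$$N(l)\le6h\big(1+\xi+\max\{l-u,0\}\big). \tag{10}$$
This is clear if $U\ge B$ or if at most one test is counted. Otherwise $h=U$, and the next-to-last test $s$ has $W_s<l-s$. So either $4^s/U\le\xi$, or $\lfloor4^s/U\rfloor<l-s$ and hence $4^s/U<l-s$. Since $4^s>U$ implies $s>u$, we obtain $4^s\le h\max\{1,\xi,l-u\}$. As $N(l)\le6\cdot4^s$, (10) follows.

*Step 2: moments of the cost.* Let $N=N(r+G)$. We show that
$$\mathbb EN\le C\kappa(h,2^r),\qquad \log\mathbb Ee^{\theta N}\le C\theta\kappa(h,2^r)\ \text{ if }\ 0<\theta h\le\tfrac1{12}. \tag{11}$$
Put $S=6h(2+\xi+G)$. Because $e^{1/2}<2$, we have $\mathbb Ee^{S/(12h)}\le C$. Jensen's inequality then gives $\mathbb ES\le Ch$, and $\mathbb Ee^{\theta S}\le C^{12\theta h}\le1+C\theta h$ when $\theta h\le1/12$.

If $r\ge u$, then $N\le6h(r-u)+S$ and $\kappa(h,2^r)\ge h(1+r-u)$. This proves (11).

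If $r<u$, then $\kappa(h,2^r)=2^r\sqrt h$, and we consider two events.

- On $\{r+G\le u\}$, (5) gives $N\le2h$. This event contributes at most $\sum_{l\le u}2^{r-l}\cdot2\cdot4^l\le4\cdot2^r\sqrt h$ to $\mathbb EN$. It therefore contributes at most $C\theta2^r\sqrt h$ to $\mathbb E(e^{\theta N}-1)$.
- The event $\{r+G>u\}$ has probability at most $2^r/\sqrt h$. Conditionally on it, $N$ is stochastically at most $S$, by (10) and the lack of memory of $G$. Its contributions are at most $C2^r\sqrt h$ and $C\theta2^r\sqrt h$.

So (11) holds in this case too.

*Step 3: the tail.* Let $d\ge1$, $r=r^*-d$ and $\theta=d/(8B)$. We claim that every scenario satisfies
$$\log\mathbb Ee^{\theta N}\le C\theta\kappa(h,\lambda), \tag{12}$$
with $C$ independent of $\epsilon_0\le1/3$. For $\theta h\le1/12$, this follows from (11).

If $\theta h>1/12$, then $\kappa(h,\lambda)/h\le\epsilon_0B/h\le d/2$. When $\lambda^2>h$, this forces $\lambda/\sqrt h\le e^{d/4}$. In both branches of the definition of $\kappa$, we thus have $\lambda\sqrt h\le e^{d/4}\kappa(h,\lambda)$. Using $N\le2B$, (11) and (3),
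$$\mathbb Ee^{\theta N}-1\le\theta e^{d/4}\,\mathbb EN\le C\theta e^{d/4}2^{-d}\lambda\sqrt h\le C\theta\,(e^{1/2}/2)^d\,\kappa(h,\lambda).$$
This proves (12).

The terms of $K(r)$ are independent, so $\mathbb P(K(r)>64B)\le\exp(-8d+C\epsilon_0d/8)$. Choosing $\epsilon_0$ small enough completes the proof. ∎

We next prepare the lower bound. Given any array $\Delta=(\Delta_{ij})$ with entries in $(0,1]$, define $H$ and $\bar H$ by (1). Let $\mathcal C(\Delta)$ be the set of instances that satisfy Assumptions 1 and 2 and whose gaps are at least $\Delta_{ij}$ for all $i,j$.

Consider standardized outputs that are normal with variance one. The *negative version* of scenario $i$ has means $\mu_{ij}=-\Delta_{ij}$. The *positive version* picks one decision $J$ with probability $\Delta_{iJ}^{-2}/H_i$ and changes its mean to $+\Delta_{iJ}$. Decision $J$ then has gap $\Delta_{iJ}$, and each other decision has gap $\min\{1,2\Delta_{iJ}+\Delta_{ij}\}$. All these instances lie in $\mathcal C(\Delta)$.

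For a set $A$ of scenarios and numbers $\delta_i\in[0,1/2]$, define a prior as follows. Scenarios outside $A$ are negative. Scenarios $i\in A$ are independently positive with probability $(1+\delta_i)/2$. For a given procedure with budget $T$, let $\mathbb P_\delta$ be the resulting law of its history, including its randomization. Let $\bar m_i$ be the expected number of outputs it takes from scenario $i$ when $\delta=0$.

**Lemma 4.6.** *With $\mathrm{KL}$ denoting Kullback–Leibler divergence,*
$$\mathbb E_0\operatorname{Var}(n^*\mid\text{history})\ge\frac14\sum_{i\in A}e^{-4\bar m_i/H_i},\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le4\sum_{i\in A}\frac{\delta_i^2\bar m_i}{H_i}.$$

**Proof.** The likelihood of a history is a product of one factor per scenario and a factor that does not depend on the instance. Let $\ell_i$ be the ratio of the positive factor of scenario $i$, averaged over $J$, to its negative factor. Put $\eta_i=(\ell_i-1)/(\ell_i+1)$.

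When $\delta=0$, the labels $f_i$, $i\in A$, are independent given the history, with means $(1+\eta_i)/2$. Hence $\mathbb E_0\eta_i=0$, and
$$\operatorname{Var}(n^*\mid\text{history})=\frac14\sum_{i\in A}(1-\eta_i^2),\qquad\frac{d\mathbb P_\delta}{d\mathbb P_0}=\prod_{i\in A}(1+\delta_i\eta_i).$$

Let $m_{ij}$ count the outputs taken from $x_{ij}$. Concavity of the logarithm and Wald's identity give
$$\mathbb E_0[\log\ell_i\mid f_i=0]\ge-\sum_j\frac{\Delta_{ij}^{-2}}{H_i}\,2\Delta_{ij}^2\,\mathbb E_0[m_{ij}\mid f_i=0]\ge-\frac{4\bar m_i}{H_i}.$$
The law of the history given $f_i=0$ has density $2/(1+\ell_i)$ with respect to $\mathbb P_0$. Two applications of Jensen's inequality now yield
$$\mathbb E_0(1-\eta_i^2)\ge\Big(\mathbb E_0\frac{2\sqrt{\ell_i}}{1+\ell_i}\Big)^2=\big(\mathbb E_0[\sqrt{\ell_i}\mid f_i=0]\big)^2\ge e^{-4\bar m_i/H_i}.$$
This proves the first claim and shows that $\mathbb E_0\eta_i^2\le4\bar m_i/H_i$. The second claim follows from $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. ∎

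We can now state and prove the main result.

**Theorem 4.7.** *There are absolute constants $C,c>0$ such that the following hold for all $n$ and $k_1,\dots,k_n$.*

**(a)** *Suppose the outputs have finite means and Assumption 1 holds. For any positive values $\sigma_i$ used in the standardization, DIA-2S satisfies*
$$\mathbb P\big(\hat P_T=P^*\text{ for all sufficiently large }T\big)=1 .$$

**(b)** *Under Assumptions 1 and 2, for every budget $T\ge1$, DIA-2S satisfies*
$$\mathbb E(\hat P_T-P^*)^2\le C\,\frac{V_{\bar H}(cT)}{n^2}.$$

**(c)** *Fix an array $\Delta$ with entries in $(0,1]$ and a budget $T\ge1$. For every procedure, even one that knows $\Delta$ and $T$, there is a normal instance in $\mathcal C(\Delta)$ on which its estimate $\tilde P$ satisfies*
$$\mathbb E(\tilde P-P^*)^2\ge\frac{V_H(1024\,T)}{1024\,n^2},$$
*where $H$ is computed from the array $\Delta$.*

**Proof.** **(a)** Fix a scenario, a decision and a phase. Reserve consecutive blocks of an i.i.d. sequence for that decision and phase in the successive tests. The block lengths grow geometrically, so each block is at least a fixed fraction of the sequence up to its end. By the strong law of large numbers, the block means converge almost surely to the true mean.

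If all block means of a test are within $\epsilon$ of their true means, the best active true mean falls by at most $2\epsilon$ per phase. Then $|y_Q-\mu^*|\le(2Q+1)\epsilon$. Since $\mu^*\ne0$, almost surely only finitely many tests are wrong. So there is an almost surely finite $\Lambda^*$ that bounds every $\Lambda_i$ in every epoch.

By (5) and (6), a finite $R$ satisfies $64\cdot4^L<2\sum_i4^{R+1+G_i}$. Hence $R\to\infty$ as $L\to\infty$. Also $I_i^{\max}\ge L$. Once $L$ and $R$ both exceed $\Lambda^*$, the deterministic statement (9) gives $X_i(R)=f_i$ for all $i$.

**(b)** If $T<86$, then $V_{\bar H}(cT)=n^2$ for $c\le1/86$, and the claim is trivial. Otherwise consider the reported epoch, for which $B>T/344$. As before, $h_i=\min\{U_i,B\}$.

Let $T'=(\epsilon_0/8)^2B$ and $h_i'=\min\{U_i,T'\}$. Choose $\lambda$ with $\sum_i\kappa(h_i',\lambda)=2T'$. By Lemma 2.1,
$$B/\lambda^2\le CV_U(T'). \tag{13}$$

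We check the hypothesis of Lemma 4.5. If $h_i'\ne h_i$, then $h_i'=T'$. The inequality $\kappa(T',\lambda)\le2T'$ forces $\lambda^2\le eT'$, so $\kappa(T',\lambda)\ge\lambda\sqrt{T'}/2$. By (3),
$$\kappa(h_i,\lambda)\le4\sqrt{B/T'}\,\kappa(h_i',\lambda).$$
This also holds when $h'_i=h_i$. Summing gives $\sum_i\kappa(h_i,\lambda)\le8\sqrt{BT'}=\epsilon_0B$.

Let $r^*=\lfloor\log_2\lambda\rfloor$ and $M_r=\sum_i(X_i(r)-D_i(\infty))$, so that $M_\infty=0$. For fixed $r$, the summands are independent and centered. By (3), $\sum_i\psi(h_i/4^r)\le B/4^r$ for $r\le r^*$. We also have $\psi(z/4)\le\psi(z)/2$ and $h_i\le B$. Lemma 4.4 therefore gives
$$\mathbb EM_r^2\le C2^{r^*-r}\frac B{4^{r^*}}\quad(r\ge r^*),\qquad \mathbb EM_r^4\le C\Big(\frac B{4^r}\Big)^2\quad(r<r^*).$$
By (6), the Cauchy–Schwarz inequality and Lemma 4.5,
$$\begin{aligned}\mathbb EM_R^2&\le\sum_{r\ge r^*}\mathbb EM_r^2+\sum_{d\ge0}\big(\mathbb EM_{r^*-d-1}^4\big)^{1/2}\,\mathbb P\big(K(r^*-d)>64B\big)^{1/2}\\&\le\frac{CB}{4^{r^*}}\Big(1+\sum_{d\ge0}4^de^{-2d}\Big)\le CV_U(T').\end{aligned}$$
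The last step uses $e^2>4$, $4^{r^*}>\lambda^2/4$ and (13).

It remains to compare $\sum_iD_i(\infty)$ with $n^*$. Minkowski's inequality, Lemma 4.3 and part 3 of Lemma 2.1 give
$$\mathbb E\Big(\sum_iD_i(\infty)-n^*\Big)^2\le C\Big(\sum_ie^{-B/(2h_i)}\Big)^2\le CV_U(B)\le CV_U(T').$$
Projection onto $[0,1]$ cannot increase the error, and $V_U(T')=V_{\bar H}(T'/C_0)\le V_{\bar H}(cT)$. This proves (b).

**(c)** Put $a=1024$ and now let $h_i=\min\{H_i,aT\}$. Choose $\lambda$ with $\sum_i\kappa(h_i,\lambda)=aT$, and set $\varphi=T/\lambda^2$ and $z_i=h_i/\lambda^2$. By Lemma 2.1, $V_H(aT)\le a\varphi$.

Let $\mathcal R$ be the largest value of $\mathbb E(n\tilde P-n^*)^2$ over the finitely many instances constructed before Lemma 4.6. It suffices to prove $\mathcal R\ge\varphi$. Define
$$A=\{i:z_i\ge1\},\qquad\Sigma=|A|+\sum_{i\notin A}z_i\big(1+\log(1/z_i)\big).$$

*Case $\Sigma\ge8\varphi$.* Apply Lemma 4.6 with all scenarios randomized. The minimum of $e^{-y}+zy$ over $y\ge0$ is $1$ for $z\ge1$, and $z(1+\log(1/z))$ for $z<1$. Taking $y=4\bar m_i/h_i$ and using $\sum_i\bar m_i\le T$, we get
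$$4\mathcal R\ge\sum_ie^{-4\bar m_i/h_i}\ge\Sigma-4T/\lambda^2\ge4\varphi .$$

*Case $\Sigma<8\varphi$.* Then $|A|<8\varphi$, and the equation for $\lambda$ gives $\sum_{i\in A}\sqrt{z_i}>(a-8)\varphi$. Randomize only the scenarios in $A$, with
$$\delta_i=\tfrac12\sqrt{h_i/(aT)}=\tfrac12\sqrt{z_i/(a\varphi)}.$$
Lemma 4.6 gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le1/a$. By Pinsker's inequality, the total variation distance between the two laws is below $1/2$.

Let $g_0$ and $g_\delta$ be the prior means of $n^*$. They differ by
$$\Gamma=\frac12\sum_{i\in A}\delta_i>\frac{a-8}{4\sqrt a}\sqrt\varphi>7\sqrt\varphi .$$
For every real $y$, $(y-g_0)^2+(y-g_\delta)^2\ge\Gamma^2/2$. Integrating against the minimum of the two densities gives
$$\mathbb E_0(n\tilde P-g_0)^2+\mathbb E_\delta(n\tilde P-g_\delta)^2\ge\Gamma^2/4 .$$
One of the two terms is thus at least $\Gamma^2/8$. Under either prior, $n^*$ has standard deviation at most $\sqrt{|A|}/2<\sqrt{2\varphi}$. The triangle inequality in $L^2$ gives
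$$\sqrt{\mathcal R}\ge\big(7/\sqrt8-\sqrt2\big)\sqrt\varphi>\sqrt\varphi .\qquad∎$$

**Corollary 4.8.** *Fix an array $\Delta$ and let $\beta=\max_i\bar H_i/H_i$. With any budget of at least $C\beta T$, the worst-case mean squared error of DIA-2S on $\mathcal C(\Delta)$ is at most $C$ times that of the best procedure with budget $T$.*

*Always $\beta\le\max_i\lceil\log_22k_i\rceil$. If $\Delta_{ij}=\Delta_i$ for all $i,j$, then $\beta=1$. In that case, $\mathcal C(\Delta)$ consists of all instances satisfying Assumption 2 and $|Y^*(\omega_i)-\alpha_0|\ge\sigma_i\Delta_i$ for every $i$.*

**Proof.** Enlarging the gaps cannot increase $\bar H_i$, so the bound in (b) for the array $\Delta$ holds throughout $\mathcal C(\Delta)$. If $T''\ge1024\beta T/c$, then $V_{\bar H}(cT'')\le V_H(1024T)$. Now apply (c). The statements about $\beta$ follow from (1). ∎

The logarithm in $\bar H$ cannot be removed in general by a procedure that does not know the gaps. The argument follows the change-of-measure approach of Carpentier & Locatelli (2016).

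**Proposition 4.9.** *Let $n=1$ and $k_1=k$. Suppose procedures, one for each $T$, have mean squared error at most $C_1V_H(T/\beta)$ on every unit-variance normal instance satisfying Assumption 1. Here $C_1$ and $\beta$ may depend on $k$. Then $\beta\ge\frac14\log k$.*

**Proof.** Take means $-\Delta_j$ with $\Delta_j=2^{j-k}$. Let instance $J$ be obtained by reversing the sign of mean $J$. Its gaps are at least $\max\{\Delta_J,\Delta_j\}$, so its difficulty is at most $2J\Delta_J^{-2}$.

The event $E=\{\tilde P<1/2\}$ has probability tending to one under the original instance. Under instance $J$, for large $T$,
$$\mathbb P_J(E)\le4C_1\exp\big(1-T\Delta_J^2/(2\beta J)\big).$$
Let $m_J$ count the outputs from decision $J$. The data-processing inequality gives
$$2\Delta_J^2\,\mathbb Em_J=\mathrm{KL}(\mathbb P\|\mathbb P_J)\ge\mathbb P(E)\log\frac1{\mathbb P_J(E)}-\log2 .$$
Hence $\mathbb Em_J\ge(1-o(1))T/(4\beta J)$. Sum over $J$ and use $\sum_Jm_J\le T$. ∎

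## 5. Examples and comparisons

### 5.1. Explicit rates

Two simple bounds follow from (2). The first uses $v(y)\le1/y$ and $m_i\propto\sqrt{h_i}$, and the second uses $m_i\propto H_i$:
$$V_H(T)\le\Big(\sum_i\min\{1,\sqrt{H_i/T}\}\Big)^2, \tag{14}$$
$$V_H(T)\le n\exp\Big(1-\frac T{\sum_iH_i}\Big)\quad\text{for }T\ge\sum_iH_i. \tag{15}$$

If every scenario has difficulty $H_i=h$, convexity gives
$$\frac{V_H(T)}{n^2}=\begin{cases}h/T,&h\le T\le nh,\\ n^{-1}e^{1-T/(nh)},&T\ge nh.\end{cases}$$
Take one decision per scenario and $T=nh$. Every classification rule then mislabels a constant fraction of the scenarios in expectation on some instance with these gaps (Ouhamma et al., 2021, Theorem 1). At the same budget, DIA-2S estimates $P^*$ with root mean squared error $O(n^{-1/2})$.

### 5.2. Evenly spaced scenarios

The benchmark function of Wang et al. has evenly spaced optimal values. Consider accordingly $k_i=k$ and $\Delta_{ij}=i/n$. Let $t=T/k$ lie in $[1,n^2]$. We claim that, up to absolute constants,
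$$\frac{V_H(T)}{n^2}\asymp\frac{\big(1+\log\min\{t,\ n^2/t\}\big)^2}{t}.$$

To see this, take $\lambda$ from part 1 of Lemma 2.1, and put $y=\sqrt T/\lambda$ and $i_0=n/\sqrt t$. Then $y\ge1$ because $h_1=T$, and $\sqrt{h_i}/\lambda=y\min\{1,i_0/i\}$. Splitting the sums at $i=yi_0$ shows that $V_H(T)$ and $y^2=\sum_i\kappa(h_i,\lambda)/\lambda^2$ are both of order $yi_0(1+\log\min\{y,\sqrt t\})$. Solving for $y$ gives $y\asymp i_0(1+\log\min\{i_0,\sqrt t\})$, which proves the claim.

The logarithmic factor grows until $T$ is about $kn$ and disappears again as $T$ approaches $kn^2$. The decline is an effect of the finite scenario set.

### 5.3. Comparison with OCBA-2S

OCBA-2S first takes a fixed number $m_0\ge2$ of outputs from every decision. From the sample sizes, means and variances of the unstandardized outputs, it computes
$$APSC_{ij}=\big(1+m_{ij}^2(\bar Y_{ij}-\alpha_0)^2/\hat\sigma_{ij}^2\big)^{-1}.$$
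It then samples the pair with the largest revised score $RPSC_{ij}$, and reports the fraction of scenarios with $\max_j\bar Y_{ij}>\alpha_0$. Equations (12)–(14) of Wang et al. imply
$$RPSC_{ij}\le APSC_{ij},\qquad\max_jRPSC_{ij}\ge k_i^{-1}\big(\min_jAPSC_{ij}\big)^{k_i}. \tag{16}$$
The next proposition shows that Theorem 4.7(b) fails for OCBA-2S, so a change of procedure is needed. Its second part adapts an observation of Wu & Zhou (2018) about OCBA.

**Proposition 5.1.**

1. *Let $k_i=1$, let all outputs be $N(\alpha_0-1,1)$, and let $T=\tau n$ for a fixed integer $\tau\ge m_0$. As $n\to\infty$, the mean squared error of OCBA-2S stays bounded away from zero, even if it uses the true variances. That of DIA-2S with $\sigma_i=1$ is $O(1/T)$.*
2. *Fix a normal instance with $n\ge2$, positive variances and no mean equal to $\alpha_0$. With estimated variances, the mean squared error of OCBA-2S is at least $c'T^{-p}$, for some $c',p>0$ depending on the instance and $m_0$. That of DIA-2S under Assumption 2 decays exponentially in $T$.*

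**Proof.** The statements about DIA-2S follow from Theorem 4.7(b), (14) and (15).

In part 1, OCBA-2S samples the scenario with the smallest value of $m_i|\bar Y_i-\alpha_0|/\hat\sigma_i$. Let $\nu_i(M)$ be the first sample size, at least $m_0$, at which this value exceeds $M$. By monotone convergence, we can fix $M$ with $\mathbb E\nu_i(M)>\tau$.

A scenario whose initial value exceeds $M$ is sampled again only if $\sum_i\nu_i(M)\le T$. By the law of large numbers, this event has probability tending to zero. Meanwhile, the fraction of scenarios that start with a value above $M$ and with $\bar Y_i>\alpha_0$ tends to a positive constant. Since $P^*=0$, part 1 follows.

For part 2, let $k=\max_ik_i$. A random walk with nonzero drift has positive probability of always staying on the side of its drift. So for some constant $M$, the following event has positive probability: for all $i\ge2$, all $j$ and all sample sizes at least $m_0$, the sample mean is on the correct side of $\alpha_0$ and $|\bar Y_{ij}-\alpha_0|/\hat\sigma_{ij}\le M$. On this event, (16) shows that up to budget $T$ the largest score of scenario 2 is at least $\zeta_T=k^{-1}(1+M^2T^2)^{-k}$.

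Independently, suppose that all initial sample means of scenario 1 lie at distance at least one from $\alpha_0$, on the side opposite to $Y^*(\omega_1)$. Suppose also that all its initial sample variances are below $\zeta_T$. Normal sample variances are scaled chi-square variables independent of the sample means. This event therefore has probability at least a constant times $\zeta_T^{k(m_0-1)/2}$.

On both events, every score of scenario 1 is below $\zeta_T$. That scenario is never sampled again and is the only one misclassified, so the error is $1/n$. ∎

## 6. Conclusions

For finitely many scenarios and decisions, strong consistency can be obtained together with a finite-budget optimality guarantee. DIA-2S is eventually exact when the means are finite and no optimal value equals the threshold. With a known sub-Gaussian scale, it attains the minimax mean squared error for every list of distances to the threshold, up to absolute constants in the error and the budget. It also adapts to the gaps of individual decisions at a logarithmic cost that is in general necessary.

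We have not optimized the constants or tested the procedure numerically. Because a constant multiplies the budget, the results give the order of the exponential decay rate but not its exact value. Sharp constants and error bounds with an unknown noise scale are left for future work.
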